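# One-Append Recovery Without Calculus: Why Are Three KV Rows the Worst Case?

Claude

*Autonomous unpublished manuscript*

## Abstract

A KV cache and a subset of its rows can have nearly equal attention outputs and still separate when both receive the same new rows. A recent theorem determines the largest possible separation, given the current error and a lower bound on the distance between the retained and omitted value means. We give a shorter proof of the whole theorem, including sharpness, both branches of the closed form, and the limit at zero error. With the omitted mean as origin and the retained mass as unit, the two outputs share a numerator, and the triangle inequality compares every cache with a single three-row example. Completing one square then maximizes the error of that example. The proof uses no derivatives and no external results. It also expresses the bound through an odds ratio that appending cannot increase.

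## 1. Introduction

Evicting rows from a KV cache changes both the attention output and its normalization mass. The second change matters later, because it alters the weight given to appended rows. Anonymous (2026, Theorem 1) determines the worst case. If the normalized current error is $u$, and the retained and omitted means are at normalized distance at least $\gamma>u$, then the error after a common append is at most an explicit and attainable quantity $\Phi_\gamma(u)$.

The original proof, which is the only earlier one we know, treats this as a two-variable optimization. It differentiates in the omitted mass and then in the append mass, and it obtains the optimal value from the discriminant of a quadratic. A second error decomposition, with its own optimization, shows that $\Phi_\gamma(u)\to0$.

Much of this work comes from the coordinates. If append mass is measured against the *full* cache, omitted mass enters the numerator of the bound with both signs. If it is measured against the *retained* cache, more omitted mass can only raise the numerator and lower the denominator. The worst cache can then be read off, and its two outputs give a form of the error that is easy to maximize.

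**Contributions.**

- **One comparison.** A single chain of inequalities, with an equality case at every append mass, gives the upper bound, sharpness, and the limit.
- **One square.** Both branches of $\Phi_\gamma$ follow from completing a square.
- **An odds-ratio formula.** The nontrivial branch equals $\tanh\big(\tfrac14[\operatorname{logit}\gamma-\operatorname{logit}(\gamma-u)]\big)$.

The theorem and its extremal example are due to Anonymous (2026). Sections 2–3 contain the complete new proof. Appendix A proves only by-products.

## 2. A shared numerator under a common append

Fix a query $q$. A KV row $(k_i,v_i)$ has mass $e^{q^\top k_i}$, and a nonempty set $I$ of rows has mass and mean

$$S_I=\sum_{i\in I}e^{q^\top k_i},\qquad A_I=\frac1{S_I}\sum_{i\in I}e^{q^\top k_i}v_i .$$

An *unchanged-row selection* keeps a nonempty set $R$ and omits its complement $O$. Write $A$ for the full output and $\widehat A=A_R$ for the selected output. A *common append* adds the same rows, of total mass $G\ge0$ and mean $v$, to both caches. The new outputs are $A^+$ and $\widehat A^+$. All source and appended values, and hence all these means, lie in a convex set of diameter $D>0$.

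If $O$ is empty, all errors vanish. Otherwise put

$$p=\frac{S_O}{S_R+S_O},\qquad \zeta=\frac{\|A_R-A_O\|}{D},\qquad \delta=\frac{\|\widehat A-A\|}{D},\qquad \delta_+=\frac{\|\widehat A^+-A^+\|}{D}.$$

These quantities do not change when we translate or rescale the value set, or multiply all masses by one constant. At the given query we may therefore assume

$$A_O=0,\qquad D=1,\qquad S_R=1 .$$

Then $\|A_R\|=\zeta$, $\|v\|\le1$, and the full cache has mass $1/(1-p)$. Let $y$ be the append mass in these units. The weighted sum of the omitted values is zero, so

$$\widehat A^+=\frac{A_R+yv}{1+y},\qquad A^+=\frac{A_R+yv}{\frac1{1-p}+y},\qquad \delta_+=\frac{p\,\|A_R+yv\|}{(1+y)\big(1+(1-p)y\big)}. \tag{1}$$

Setting $y=0$ recovers the known identity $\delta=p\zeta$. The triangle inequality now gives

$$\delta_+\le E(\delta,p,y):=\frac{\delta+py}{(1+y)\big(1+(1-p)y\big)}. \tag{2}$$

The function $E$ is nondecreasing in $\delta$ and in $p$, since increasing either can only raise the numerator or lower the denominator.

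## 3. Sharp recovery from a three-row comparison

### The gap between two fractions

For $0\le\alpha<\beta$ and $z>0$,

$$\frac z{z+\alpha}-\frac z{z+\beta}=\frac{\beta-\alpha}{\alpha+\beta+z+\alpha\beta/z}=\frac{\beta-\alpha}{(\sqrt\alpha+\sqrt\beta)^2+\big(\sqrt z-\sqrt{\alpha\beta/z}\big)^2}. \tag{3}$$

The expression $\sqrt z-\sqrt{\alpha\beta/z}$ increases with $z$ and has the sign of $z-\sqrt{\alpha\beta}$. This proves the following standard fact.

**Proposition 1 (Two-fraction gap).** *The gap (3) is at most $(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$, with equality if $z=\sqrt{\alpha\beta}$. It decreases for $z\ge\sqrt{\alpha\beta}$.*

### The recovery theorem

Consider finitely many queries, each with a declared common append. Let $d_{\Gamma_0}$ be the largest output discrepancy before the appends, and let $d_{\Gamma_1}$ be the largest discrepancy before or after them. As in the original statement, define

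$$\Psi(u,p)=\sup_{x\ge0}\frac{(1-p)u+px}{(1+x)(1-p+x)},\qquad 0\le u\le p<1 .$$

Substituting $x=(1-p)y$ and cancelling $1-p$ gives

$$\Psi(u,p)=\sup_{y\ge0}E(u,p,y). \tag{4}$$

**Theorem 1 (Sharp fixed-margin recovery; Anonymous, 2026).** *Let $0<\gamma\le1$, and consider unchanged-row selections with $\zeta\ge\gamma$ at every query of nonzero omitted mass. Assume $u=d_{\Gamma_0}/D<\gamma$, and put $r=u/\gamma$. Then*

$$\frac{d_{\Gamma_1}}D\le\Phi_\gamma(u):=\max_{u\le p\le r}\Psi(u,p)=\max_{x\ge0}\frac{(1-r)u+rx}{(1+x)(1-r+x)}. \tag{5}$$

*For every $0\le u<\gamma$, some selection and append attain equality. Moreover, $\Phi_\gamma(u)\to0=\Phi_\gamma(0)$ as $u\to0$. For $u>0$,*

$$\Phi_\gamma(u)=\begin{cases}u,&2\gamma\ge1+u,\\[2pt] \big[a+\sqrt{a^2-1}\big]^{-1},&2\gamma<1+u,\end{cases}\qquad a=\frac{r(2-r)-2(1-r)u}{r^2}. \tag{6}$$

*Proof.* If $u=0$, then $\delta=p\zeta$ and the margin force $O$ to be empty, and every term of (5) is zero. Assume $u>0$.

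**Why the bound holds.** At each query with omitted rows, $\delta\le u$ and $p=\delta/\zeta\le r<1$. By (2) and the monotonicity of $E$,

$$\delta_+\le E(\delta,p,y)\le E(u,r,y)\le r, \tag{7}$$

where the last step uses $u+ry\le r(1+y)$. The case $y=0$ covers the pre-append outputs. By (4) and the same monotonicity,

$$\Phi_\gamma(u)=\Psi(u,r)=\sup_{y\ge0}E(u,r,y).$$

This proves (5), once the supremum is shown below to be attained. It also gives $0\le\Phi_\gamma(u)\le u/\gamma\to0$.

**Why three rows attain it.** Put $s=1/(1-r)$, and take the following rows with values in $[0,1]$. For general $D$, multiply the values by $D$.

| Row | Mass | Value |
|---|---|---|
| retained | $1$ | $\gamma$ |
| omitted | $s-1$ | $0$ |
| appended (absent if $y=0$) | $y$ | $1$ |

The query $q=1$, with keys equal to the logarithms of the masses, realizes this table. Here $p=r$, $\zeta=\gamma$ and $\delta=u$, so (1) gives $\delta_+=E(u,r,y)$ for *every* $y$. A maximizing $y$ therefore gives equality in (5). If that $y$ is zero, the pre-append output gives equality whatever is appended.

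**Where the maximum lies.** Put $z=\gamma+y$, $\alpha=1-\gamma$ and $\beta=s-\gamma$. Subtracting the two outputs of the example gives

$$E(u,r,y)=\frac{\gamma+y}{1+y}-\frac{\gamma+y}{s+y}=\frac z{z+\alpha}-\frac z{z+\beta},\qquad z\ge\gamma .$$

Apply Proposition 1, noting that

$$\gamma^2-\alpha\beta=\gamma+\gamma s-s=s(2\gamma-1-u).$$

If $2\gamma\ge1+u$, the gap decreases on $z\ge\gamma$, so its maximum is $E(u,r,0)=u$. Otherwise $z=\sqrt{\alpha\beta}$ lies in the range, and the maximum is

$$\Phi_\gamma(u)=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}=\left[\frac{\alpha+\beta}{\beta-\alpha}+\frac{2\sqrt{\alpha\beta}}{\beta-\alpha}\right]^{-1}. \tag{8}$$

The first term in brackets is $(1+s-2\gamma)/(s-1)=[2-r-2(1-r)\gamma]/r=a$. The second is $\sqrt{a^2-1}$, because $(\alpha+\beta)^2-(\beta-\alpha)^2=4\alpha\beta$. This is (6). ∎

### What the closed form measures

Write $\operatorname{logit}t=\log\frac t{1-t}$. On the second branch of (6) we have $\gamma<1$ and

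$$\frac\beta\alpha=\frac{\gamma}{1-\gamma}\cdot\frac{1-\gamma+u}{\gamma-u}.$$

Thus (8) becomes

$$\Phi_\gamma(u)=\tanh\frac{\operatorname{logit}\gamma-\operatorname{logit}(\gamma-u)}4\qquad(2\gamma<1+u). \tag{9}$$

The numbers $\gamma$ and $\gamma-u$ are the initial outputs of the three-row example. Appending moves both toward $1$ and preserves their odds ratio $\beta/\alpha$. Their gap is widest when their midpoint is $1/2$. The condition $2\gamma\ge1+u$ says that the midpoint starts at or beyond $1/2$, so the gap can only shrink. For a general selection, the odds ratio satisfies an inequality.

**Proposition 2 (Append does not increase the odds ratio).** *Suppose $0<\zeta<1$ and $\widehat A^+\ne A_O$. Then*

$$\operatorname{logit}\frac{\|\widehat A^+-A_O\|}D-\operatorname{logit}\frac{\|A^+-A_O\|}D\le\operatorname{logit}\zeta-\operatorname{logit}(\zeta-\delta).$$

Appendix A.1 gives the proof. Appendix A.2 shows that Proposition 1 also replaces the optimization in the original paper's extension to modified caches.

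## Related Work

The identity $\delta=p\zeta$ appears for top-$k$ truncation in Tzachristas et al. (2025, Theorem 5.2) and for arbitrary retained sets in Yang & Li (2026). Anonymous (2026) uses it to prove Theorem 1. We keep three ingredients of that proof: the triangle inequality, the constraint $p\le u/\gamma$, and the collinear example. Our $E$ is its coefficient bound in different units. The table lists the steps that are replaced.

| Step | Original proof (its Appendices A.1–A.3) | Present proof |
|---|---|---|
| Worst omitted mass | Partial derivative in $p$ | Inspection of (2) |
| Worst append mass | Derivative in $x$ and sign analysis of a quadratic | The square in (3) |
| Optimal value | Tangency, discriminant, and choice of root | The same square |
| Limit at zero | Second decomposition, with an envelope shown optimal and monotone by differentiation | Last inequality of (7) |

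Proposition 1 is not new. Its constant is Yule's (1912) coefficient of colligation, and its upper bound is the two-point case of the sharp comparison between total variation and Hilbert distance (Cohen & Fausti, 2023). Anonymous (2026) applies that bound to the mixing weights of an append, crediting Yang & Li, and obtains a non-sharp relaxation of $\Phi_\gamma$. We apply it to the *outputs* of the extremal example, where it gives $\Phi_\gamma$ itself.

He & Yu (2026a,b) study append distortion for general attention states using Hilbert and Thompson geometry. Proposition 2 is in the spirit of their result that a Thompson distance is stable under merging states. None of these results is assumed in our proofs.

## Limitations

The simplification leaves the scope of the theorem unchanged. It concerns one head, with both caches receiving the same query and the same appended rows. It does not control a compressed model that generates its own continuation. We do not revisit the experiments or the output-projection results of the original paper.

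## Conclusion

In units of retained mass, one three-row cache has the largest permitted error at every append size. That error is a difference of two fractions with a common numerator, and one completed square gives its maximum. Together these facts prove the sharp recovery theorem in full.

## Appendix A. Proofs of the by-products

### A.1. The odds ratio

Use the units of Section 2, and put $n=\|A_R+yv\|>0$ and $S=1/(1-p)$. By (1), the distances from $A_O$ to the two outputs are $n/(1+y)$ and $n/(S+y)$. The triangle inequality gives $1+y-n\ge1-\zeta>0$. Both distances therefore lie in $(0,1)$, and their odds ratio is

$$\frac{S+y-n}{1+y-n}=1+\frac{S-1}{1+y-n}\le1+\frac{S-1}{1-\zeta}.$$

The right side is the odds ratio at $y=0$, where the distances are $\zeta$ and $(1-p)\zeta=\zeta-\delta$. Taking logarithms proves Proposition 2. ∎

### A.2. Transfer to modified caches

Let $C$ be any cache, with mass $S_C>0$ and output $A_C$, and let $R$ be a selection with $\zeta\ge\gamma$. Put

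$$\xi=\frac{\|A_C-A_R\|}D,\qquad \eta=\log\frac{S_C}{S_R},\qquad t=\frac{\|A_C-A\|}D+\xi .$$

Theorem 2 of Anonymous (2026) states that, if $t<\gamma$, every admissible common append satisfies

$$\frac{\|A_C^+-A^+\|}D\le\Phi_\gamma(t)+\xi+\tanh\frac{|\eta|}4 .$$

We follow the original decomposition. Since $\delta\le t$, the comparison (7) with $t$ in place of $u$ gives $\|\widehat A^+-A^+\|\le D\,\Phi_\gamma(t)$. With $w_R=G/(G+S_R)$ and $w_C=G/(G+S_C)$,

$$A_C^+-\widehat A^+=(1-w_C)(A_C-A_R)+(w_C-w_R)(v-A_R).$$

The first term has norm at most $D\xi$. The second vanishes if $G=0$ or $\eta=0$. Otherwise Proposition 1, with $z=G$ and $\{\alpha,\beta\}=\{S_R,S_C\}$, bounds its norm by $D\tanh(|\eta|/4)$. Adding the three bounds proves the claim. ∎
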